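# Phantom Pricing: The Cost of Privacy and of Per-Resource Prices in Online Network Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the slicing algorithm DPoS, the operator posts one price per resource and learns only what it sells. Each price is also a non-decreasing function of that resource's own utilization. We ask how much welfare each of these two restrictions costs, compared with the best online algorithm for the same market. We assume linear costs, one small bundle per tenant, and a known but arbitrary catalogue of tenant types with bounded net value densities.

The first restriction is asymptotically free. Every α-competitive fractional online algorithm can be turned into a deterministic posted-price mechanism that observes only sales and whose ratio tends to α as demands shrink. The second restriction costs a factor Θ(log C) on the worst catalogue with C resources. On some catalogues, even randomized mechanisms lose Ω(log C / log log C) unless they cut the prices of resources that are not being sold. Finally, for C ≥ 2 identical resources whose earning-density bounds differ by a factor of at least two, we find the exact optimal ratio in the DPoS model. This corrects the optimality claim made for DPoS.

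## 1 Introduction

Network slicing lets an operator rent computation, storage and bandwidth to tenants who arrive one after another. A tenant's valuation reflects its subscribers and its tariffs, so the tenant has good reason to keep it secret.

Zhao et al. [1] proposed DPoS for this setting. The operator publishes a price for each resource. A tenant who accepts reveals its demand, and a tenant who declines sends only zeros. The price of resource $c$ is $\phi_c(y_c)$, where $y_c$ is its utilization and $\phi_c$ is non-decreasing.

Such prices are optimal for a single resource [2], [3], and in several production-cost models with essentially unrestricted valuations [4], [5]. Those proofs compute the optimal ratio and then match it. An operator, however, often knows which slice templates exist and roughly what they are worth. This knowledge can reduce the optimal ratio from logarithmic to constant. An algorithm that exploits it may need to read valuations, remember rejected requests, and treat bundles in ways that no linear price expresses.

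We therefore ask: *in a given market, what does the DPoS protocol give up against the best online algorithm, and which of its features causes the loss?* Our contributions, for the model of Sec. 2, are as follows.

- **Observing only sales costs nothing in the limit.** Let demands be at most a fraction $\epsilon$ of capacity, and let net value densities lie in $[L,U]$. Any $\alpha$-competitive fractional algorithm yields a deterministic sales-only mechanism with ratio $\alpha\big(1+O(\sqrt{\epsilon(1+\ln(\alpha CU/L))})\big)$, for small $\epsilon$ (Theorem 1).
- **Per-resource pricing functions cost $\Theta(\log C)$.** For small demands, suitable non-decreasing functions $\phi_c$ are within $O(\log C)$ of the optimal ratio on every catalogue (Theorem 2). On some catalogues this loss is unavoidable (Theorem 4).
- **Prices sometimes have to fall.** There is a catalogue with optimal ratio at most 3 on which every mechanism that lowers a price only after selling that resource has ratio $\Omega(\log C/\log\log C)$ (Theorem 3).
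- **The ratio stated for DPoS needs correction.** We give the exact ratio for $C\ge2$ identical resources when $\overline p\ge 2\underline p$ (Theorem 5).

Sec. 2 formulates the problem, Sec. 3 presents the mechanism, and Sec. 4 proves Theorems 1–4. Sec. 5 treats the market of [1]. Sec. 6 discusses related works and Sec. 7 concludes.

## 2 Problem Formulation

There are $C$ resources of capacity 1, and resource $c$ costs $q_c$ per unit. Tenant $n$ has value $v_n$ for one bundle $d_n\in\mathbb R_{\ge0}^C\setminus\{0\}$. Its *net value* is $w_n=v_n-q\cdot d_n$. Tenants with $w_n\le0$ cannot add welfare and are ignored. Welfare is the total net value of the served tenants.

The *type* of tenant $n$ is $a_n=d_n/w_n$. The operator knows a *catalogue* $\mathcal T$, which is any set of types satisfying
$$0<L\le 1/a^c\le U<\infty\qquad\text{whenever } a\in\mathcal T \text{ and } a^c>0 .$$
An *instance* is any finite sequence of tenants with types in $\mathcal T$. It is *$\epsilon$-small* if $\|d_n\|_\infty\le\epsilon$ for all $n$. The offline benchmark is
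$$\mathrm{OPT}=\max\Big\{\sum_n w_nx_n:\ \sum_n x_nd_n\le\mathbf 1,\ \ 0\le x_n\le1\Big\}.$$

**Definition 1.** A *fractional online algorithm* sees $(w_n,d_n)$ on arrival. It then fixes $x_n\in[0,1]$ deterministically and irrevocably, within the capacities. It is *$\alpha$-competitive* if its welfare is at least $\mathrm{OPT}/\alpha$ on every instance. We write $\alpha^\star=\alpha^\star(\mathcal T)$ for the infimum of the achievable ratios.

The greedy algorithm either serves everyone or fills a resource and earns at least $L$. Since $\mathrm{OPT}\le CU$, we have $\alpha^\star\le CU/L$. The next proposition shows that $\alpha^\star$ is also the right benchmark for indivisible slices.

**Proposition 1.** *For any $\epsilon>0$, no randomized integral online algorithm has ratio below $\alpha^\star$ on $\epsilon$-small instances, even against the integral optimum.*

*Proof.* Suppose such an algorithm has ratio $\alpha$, and fix $\eta\le\epsilon$. Split each tenant into equal pieces of size at most $\eta\min\{1,\|d_n\|_\infty\}$. Run the algorithm on the pieces, and let $x_n$ be the expected fraction served. This is a fractional online algorithm.

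Each piece is worth at most $\eta\,\mathrm{OPT}$, and a basic optimal solution has at most $C$ fractional coordinates. So the integral optimum of the split instance is at least $(1-C\eta)\mathrm{OPT}$. Letting $\eta\to0$ gives $\alpha\ge\alpha^\star$. ∎

**Definition 2.** A *posted-price mechanism* publishes unit prices $q+p$, with $p\ge0$, before each arrival. We call the markup $p$ simply the *price*. The tenant requests its bundle if $w_n\ge p\cdot d_n$ and declines otherwise. A request is granted if it fits, and otherwise it *fails*. The mechanism is

- *sales-only* if $p$ is a deterministic function of the sequence of bundles sold so far;
- *separable* if $p_c=\phi_c(y_c)$ for fixed non-decreasing functions $\phi_c:[0,1]\to[0,\infty]$, where $y$ is the current load.

DPoS is separable, and hence sales-only. As in [1], privacy here means that valuations and declined bundles are never transmitted. We make no claim of differential privacy.

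## 3 Algorithm Design

### 3.1 The Simulated Market

Fix an $\alpha$-competitive fractional algorithm $A$. The operator cannot run $A$ on the real tenants, so it runs $A$ on a simulated sequence with two kinds of arrivals.

- A *proxy* represents a buyer. It has the same bundle and nearly the lowest value consistent with the purchase.
- A *phantom* represents tenants who may have declined. If a type would decline at the current price, the simulation receives copies of it, whether or not it has really arrived.

Prices are exponential in the *difference* between real and simulated load. When $A$ serves a phantom, prices fall. A phantom is worth at most about its price, so this fall pays for the welfare that $A$ gains.

### 3.2 The Phantom Pricing Algorithm

Set
$$\Lambda=1+\ln\frac{\alpha CU}{L},\qquad \delta=\sqrt{\epsilon\Lambda},\qquad \gamma=\frac{\epsilon}{\delta},\qquad \rho=1+\delta,$$
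and assume $\delta\le1/10$. Then $\gamma\Lambda=\delta$ and $\epsilon\le\gamma\le\delta$.

Choose a finite set $\mathcal F\subseteq\mathcal T$ such that each $a\in\mathcal T$ has a representative $\hat a\in\mathcal F$ with $a/\rho\le\hat a\le\rho a$ coordinatewise. Such a set exists because all nonzero coordinates lie in $[1/U,1/L]$. For a finite catalogue, take $\mathcal F=\mathcal T$.

Let $z$ and $S$ be $(1-\delta)$ times the current load and welfare of $A$, respectively. The price is always
$$p_c=\frac{L}{\alpha C}\exp\Big(\frac{y_c-z_c}{\gamma}\Big).\tag{1}$$
A type in $\mathcal F$ is *exhausted* once $A$ has received $\lceil1/\epsilon\rceil$ phantoms of that type.

> **Algorithm 1: Phantom Pricing (PP).** Repeat the following steps.
>
> 1. While some unexhausted $a\in\mathcal F$ has $p\cdot a>1/\rho$, take the first such $a$. Give $A$ the phantom $(w,wa)$ with $w=\epsilon/\|a\|_\infty$, and update $z$ and $p$.
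> 2. Post $p$ until a tenant buys. Let $d$ be the bundle sold.
> 3. Let $V=\{w\ge p\cdot d:\ d/w\in\mathcal T\}$. By a fixed rule, pick $\tilde w\in V$ with $\tilde w\le\rho\inf V$.
> 4. Give $A$ the proxy $(\tilde w,d)$, and update $y$, $z$ and $p$.

The buyer's true net value lies in $V$, and $\inf V\ge p\cdot d>0$. So Step 3 is well defined, and every buyer $n$ satisfies
$$p\cdot d_n\le\tilde w_n\le\rho w_n.\tag{2}$$

PP is sales-only, and it does not even need to know that a declining tenant came. It calls $A$ once per sale and at most $|\mathcal F|\lceil1/\epsilon\rceil$ further times. A tenant does $O(C)$ work, as in DPoS. For a large catalogue, $|\mathcal F|$ can be exponential in $C$.

## 4 Theoretical Analysis

### 4.1 Sales-Only Prices Are Asymptotically Optimal

Fix an $\epsilon$-small instance. Let $W$ be the welfare of PP, and let $\widetilde{\mathrm{OPT}}$ be the optimum of the simulated sequence. Put $R=\sum_{\text{buyers}}(w_n-\tilde w_n)_+$.

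**Proposition 2.** *No request fails under PP.*

*Proof.* If a tenant requests a bundle with $d^c>0$, then $p_cd^c\le w\le Ud^c$. By (1), $y_c\le z_c+\gamma(\Lambda-1)$. Since $z_c\le1-\delta$ and $d^c\le\gamma$, we get $y_c+d^c\le1-\delta+\gamma\Lambda=1$. ∎

**Proposition 3.** *At the end of the run, $(1-2\delta)S\le\rho^2(W-R)+\gamma L/\alpha$.*

*Proof.* Let $\Phi=(1-2\delta)S+\gamma\sum_cp_c$. Initially $\Phi=\gamma L/\alpha$. In each call to $A$, let $\theta\in[0,1]$ be $(1-\delta)$ times the fraction that $A$ serves. Each exponent in (1) changes by some $t$ with $|t|\le\epsilon/\gamma=\delta$, and for such $t$ we have $e^t-1\le t+\delta|t|$.

A phantom $(w,wa)$ decreases $y-z$ by $\theta wa$. Since $p\cdot a>1/\rho$ and $(1-\delta)/\rho\ge1-2\delta$,
$$\Delta\Phi\le(1-2\delta)\theta w-(1-\delta)\theta w\,(p\cdot a)\le0 .$$

A sale together with its proxy increases $y-z$ by $(1-\theta)d_n$. By (2),
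$$\Delta\Phi\le\theta\tilde w_n+\rho(1-\theta)\,p\cdot d_n\le\rho\tilde w_n\le\rho^2\min\{w_n,\tilde w_n\}.$$
These minima sum to $W-R$. ∎

**Proposition 4.** *We have $\mathrm{OPT}\le R+\rho\,\widetilde{\mathrm{OPT}}$. If some tenant declines, then also $\widetilde{\mathrm{OPT}}\ge L$.*

*Proof.* If a tenant of type $a$ declines, then $p\cdot a>1$, so $p\cdot\hat a>1/\rho$. Step 1 had finished, so $\hat a$ is exhausted. Its phantoms have total value at least $1/\|\hat a\|_\infty$. This is exactly the value of type $\hat a$ that fits in the capacities, and it is at least $L$. The second claim follows.

Now let $x$ be an optimal real solution. In the simulated sequence, serve a fraction $x_n/\rho$ of the proxy of each buyer $n$. For each decliner $n$, serve phantoms of type $\hat a_n$ with total value $x_nw_n/\rho$.

Because $\hat a_n\le\rho a_n$, the resulting load is at most that of $x$. In particular, at most $1/\|\hat a\|_\infty$ phantom value of each type $\hat a$ is used, so there are enough phantoms. This solution has value at least $(\mathrm{OPT}-R)/\rho$. ∎

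**Theorem 1.** *Let $A$ be an $\alpha$-competitive fractional algorithm for a catalogue $\mathcal T$, and suppose that $\delta=\sqrt{\epsilon(1+\ln(\alpha CU/L))}\le1/10$. Then PP is $(1+13\delta)\alpha$-competitive on $\epsilon$-small instances. Consequently, the optimal ratio of sales-only mechanisms tends to $\alpha^\star(\mathcal T)$ as $\epsilon\to0$.*

*Proof.* If nobody declines, then everyone is served by Proposition 2, and $W=\mathrm{OPT}$.

Otherwise $L\le\widetilde{\mathrm{OPT}}$. All simulated types lie in $\mathcal T$, so $S\ge(1-\delta)\widetilde{\mathrm{OPT}}/\alpha$. Since $(1-2\delta)(1-\delta)-\gamma\ge1-4\delta$, Proposition 3 gives
$$(1-4\delta)\,\widetilde{\mathrm{OPT}}\le\alpha\rho^2(W-R).$$
By Proposition 4,
$$\mathrm{OPT}\le R+\frac{\alpha\rho^3}{1-4\delta}(W-R)\le\frac{(1+\delta)^3}{1-4\delta}\,\alpha W\le(1+13\delta)\alpha W .$$
For the last statement, let $\alpha\downarrow\alpha^\star$ and use Proposition 1. ∎

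### 4.2 Separable Prices Lose at Most a Logarithm

Choose the currency so that $L=1$, and let $I=\lfloor\log_2U\rfloor$. A tenant is in *class $i$ for resource $c$* if $d^c>0$ and $w/d^c\in[2^i,2^{i+1})$. Let $f_c(i)$ be the supremum of the load on $c$ over all sets of such tenants that jointly fit in the capacities. It vanishes unless $0\le i\le I$.

**Proposition 5.** *For every $c$, $\sum_if_c(i)\le4\alpha^\star$.*

*Proof.* For each $i$, take a feasible set of class-$i$ tenants with load $f_i$ on $c$. Present the sets in increasing order of $i$ to an $\alpha$-competitive algorithm, and let $A_i$ be its welfare from set $i$. The sequence could stop after any set, so $A_0+\dots+A_i\ge2^if_i/\alpha$. The capacity of $c$ gives
$$1\ge\sum_i2^{-i-1}A_i\ge\sum_i2^{-i-2}(A_0+\dots+A_i)\ge\frac1{4\alpha}\sum_if_i .$$
Let $f_i\uparrow f_c(i)$ and $\alpha\downarrow\alpha^\star$. ∎

**Theorem 2.** *For every catalogue and every $\epsilon\le1/(2\log_2(32CU/L))$, some separable mechanism is $33\,\alpha^\star\log_2(32C)$-competitive on $\epsilon$-small instances.*

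*Proof.* Put $k=\lceil\log_2(2C)\rceil$, $H=8\alpha^\star(k+3)$, and
$$g_c(j)=\sum_{0\le i\le j+k}\min\{1,2^{i+1-j}\}\,f_c(i).$$
Each $f_c(i)$ has total coefficient at most $k+3$ over all $j$. Proposition 5 therefore gives $\sum_jg_c(j)\le H/2$.

Let $\phi_c$ consist of consecutive steps $j=-k,\dots,I+1$, where step $j$ has price $2^{j-1}$ and length $g_c(j)/H+\epsilon$. After the last step the price is $2^{I+1}>U$, and nobody buys $c$. The load therefore stays at most $1/2+(I+k+3)\epsilon\le1$, and no request fails.

Let $p_c=2^{j_c}$ be the final price. If $j_c=-k-1$, then $g_c(j_c)=0$. Otherwise the load has crossed step $j_c$, and all but $\epsilon$ of that step was sold at price $2^{j_c-1}$. Every buyer's net value covers its payment, so the welfare $W$ satisfies
$$\sum_c2^{j_c}g_c(j_c)\le2HW.\tag{3}$$

A decliner has $w<p\cdot d$ at the final prices. Call $c$ *relevant* to it if $p_cd^c\ge w/(2C)$. The other resources contribute less than $w/2$ to $p\cdot d$, so
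$$w\le2\sum_{c\text{ relevant}}\min\{w,p_cd^c\}.$$
For a relevant $c$, the tenant's class $i$ is at most $j_c+k$, and
$$\min\{w,p_cd^c\}\le2^{j_c}\min\{1,2^{i+1-j_c}\}\,d^c .$$
In an optimal solution, class $i$ puts load at most $f_c(i)$ on $c$. So decliners contribute at most $2\sum_c2^{j_c}g_c(j_c)$ to $\mathrm{OPT}$, while buyers contribute at most $W$. By (3), $\mathrm{OPT}\le(1+4H)W$. Finally, $k+3\le\log_2(32C)$. ∎

### 4.3 Prices Sometimes Have to Fall

We describe finite catalogues by *products*. A product is a bundle $b$ with $\|b\|_\infty=1$ and a net value $\mu$ per unit. A tenant who wants $x$ units is $(x\mu,xb)$.

Fix an integer $N\ge1/\epsilon$. A *flood* of a product is a run of $N+1$ tenants who each want $1/N$ units. They cannot all be served.

**Proposition 6 (quota rule).** *Suppose products are divided into groups, and every feasible allocation serves at most one unit in total from any $r$ or fewer groups. Ignoring capacities, accept the first $1/r$ unit from each group, and one further unit in total from the remaining supply. This online rule accepts at least as many units as any feasible allocation.*

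*Proof.* Let $m_x$ be the supply of group $x$. The rule accepts either everything or exactly $1+\sum_x\min\{m_x,1/r\}$ units. In a feasible allocation, the $r$ most served groups receive at most one unit in total. Each other group $x$ therefore receives at most $\min\{m_x,1/r\}$. ∎

Call a posted-price mechanism *sticky* if it lowers the price of a resource only immediately after a sale that uses that resource. A sticky mechanism may be randomized, may couple its prices, and may know the data of all past tenants. Mechanisms with non-decreasing prices are sticky. So are mechanisms of the form $p_c=\phi_c(y_c)$, even with non-monotone $\phi_c$.

**Theorem 3.** *For every sufficiently large $C$, there is a finite catalogue with $\alpha^\star\le3$ on which, for every $\epsilon>0$, every sticky mechanism has ratio $\Omega(\log C/\log\log C)$ on $\epsilon$-small instances.*

*Proof.* Let $r$ be the largest integer with $r^{4r}\le C$, so that $r=\Theta(\log C/\log\log C)$. Use one resource for each $r$-subset of $\{1,\dots,r^4\}$, and ignore the remaining resources. *Basic product* $i$ has value 1 and uses one unit of each resource containing $i$. The *premium product* has value $r/2$ and uses one unit of every resource.

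Apply the quota rule with each basic product as a group, and also accept the first premium unit. This earns at least $\mathrm{OPT}$, with all loads at most 3. Dividing all decisions by 3 shows that $\alpha^\star\le3$.

For the lower bound, flood $r$ independent uniformly random basic products in turn, and then flood the premium product. One resource is used by all $r$ basic products, so they yield welfare at most 1. If a resource is full after the basic floods, no premium tenant is served.

Consider a basic flood after which no resource is full. Loads are multiples of $1/N$, so no request failed, and hence some tenant declined. Prices cannot fall without a sale, so the product's unit price exceeds 1 from then through the end of the flood. Let $e$ be its unit price at the start of the flood, and let $P=\sum_cp_c$.

- If $e>1$, nothing is sold and $P$ does not fall.
- If $e\le1$, prices outside the product's bundle do not fall, so $P$ rises by more than $1-e$.

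Given any history with $P\le r/2$ at the start of a flood, we have $\mathbb E[e]=P/r^3\le1/(2r^2)$. Thus $\Pr[e>1/2]\le1/r^2$. By a union bound, with probability at least $1-1/r$, either a resource is full or $P>r/2$ after the $r$ basic floods. In both cases no premium tenant is served.

The expected welfare is therefore at most $1+(r/2)/r=3/2$, while $\mathrm{OPT}\ge r/2$. ∎

On this catalogue, PP has ratio at most $3+o(1)$ as $\epsilon\to0$. Its phantoms supply the necessary price cuts.

### 4.4 The Logarithm Is Tight for Separable Prices

To remove the factor $\log\log C$, we repeat one hard structure at many value scales. An unrestricted algorithm can balance loads across the scales. A separable mechanism has to reserve a stretch of its pricing functions for each scale.

**The catalogue.** Let $r\ge10$, $D=r^2$, $\kappa=D^2$, and $\mu_i=(\kappa2^D)^i$.

A *node* is a nonempty binary string of length at most $D$. Write it as $u=xt$, where the *stem* $x$ has length $jr$ with $0\le j<r$, and the *tail* $t$ has length between 1 and $r$. For $s\in\{0,1\}^r$, the *segment* $(x,s)$ consists of the nodes $xt$ with $t$ a nonempty prefix of $s$.

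Read a stem as $(x_1,\dots,x_j)\in\mathrm{GF}(2^r)^j$. Its *label* under a key $\xi\in\mathrm{GF}(2^r)$ is
$$h_\xi(x)=\Big(j,\ \sum_{l=1}^jx_l\,\xi^{\,j-l}\Big).$$

There is a *leaf* resource for each $\omega\in\{0,1\}^D$. Each scale $i=1,\dots,\kappa$ also has its own *helper* resources:

- one *cap*;
- one *filter* $(\xi,Q)$ for each key $\xi$ and each nonempty set $Q$ of at most $r$ pairs (label, string in $\{0,1\}^r$).

Let $m(Q)$ be the largest number of pairs in $Q$ with a common label. The number of resources is at most $2^D+\kappa\big(1+2^r(r4^r)^r\big)\le2^{3D}$.

Scale $i$ has the following products.

| Product | Value | Bundle |
|---|---|---|
| Leaf product $\omega$ | $\mu_{i-1}$ | 1 of leaf $\omega$ |
| Node product $u=xt$ | $\mu_i$ | 1 of each leaf extending $u$; $1/D$ of the cap of scale $i$; and $1/\sqrt{m(Q)}$ of each filter $(\xi,Q)$ of scale $i$ such that $Q$ contains a pair $(h_\xi(x),s)$ with $t$ a prefix of $s$ |
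| Premium product | $\mu_iD/12$ | 1 of every leaf and of every helper of scale $i$ |

At each scale, the node units in a feasible allocation obey three bounds.

**(F1)** *Any $r$ or fewer segments with distinct stems carry at most one unit.* Two distinct stems share a label for fewer than $r$ keys, and $r\binom r2<2^r$. So some key separates all the stems. The corresponding filter has $m(Q)=1$.

**(F2)** *Any $n$ segments carry at most $\sqrt n+n/\sqrt r$ units.* For $n\le r$, one filter gives the bound $\sqrt n$. For larger $n$, split the segments into groups of $r$ and a remainder.

**(F3)** *All nodes together carry at most $D$ units.* This is the cap constraint.

**Proposition 7.** *Let $\pi$ be a probability distribution on the leaves. There is an online rule for the node tenants of one scale, ignoring capacities, that accepts at most $D$ units and at least as many units as any feasible allocation. Its vector $\ell$ of leaf loads satisfies $\pi\cdot\ell\le13$.*

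*Proof.* Let $\pi(u)$ be the mass of the leaves extending $u$. One unit of node $u$ adds $\pi(u)$ to $\pi\cdot\ell$, and we call this its cost. The *heavy segment* of a stem $x$ is obtained by starting at $x$ and repeatedly moving to the child of larger mass, with ties broken arbitrarily. We divide the nodes into three classes.

*Nodes on heavy segments.* Apply the quota rule with these segments as groups, which (F1) permits. There are $r$ stem lengths, so $\sum_x\pi(x)=r$. The cost is at most $1+\sum_x\pi(x)/r=2$.

*Other nodes with $\pi(u)\le1/D$.* Accept the first $D$ units. This suffices by (F3) and costs at most 1.

*The remaining nodes.* For each $j\ge0$ with $2^j<D$, consider all nodes with mass in $(2^{-j-1},2^{-j}]$. If a node and its child are both in this range, that child is strictly heavier than its sibling. These nodes therefore form downward chains with incomparable top nodes, and there are fewer than $2^{j+1}$ chains.

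Suppose a node of a chain has a stem $x$ different from the stem of the top node. Then $x$ itself is in the chain, so the node lies on the heavy segment of $x$. Hence the remaining nodes of each chain lie on a single segment. By (F2), it suffices to accept the first $2^{(j+1)/2}+2^{j+1}/\sqrt r$ units of the remaining nodes in range $j$. Over all $j$, this costs at most
$$\sum_{j\ge0}\sqrt2\cdot2^{-j/2}+\frac{2(1+2\log_2r)}{\sqrt r}\le5+5 .$$

Finally, stop accepting once $D$ units have been taken in total. By (F3), the guarantee is preserved. ∎

**Proposition 8.** *This catalogue has $\alpha^\star\le60\kappa$.*

*Proof.* We first ignore capacities. Accept the first unit of every leaf product and every premium product. No feasible allocation contains more of any of them.

At each scale, accept node tenants until one unit has been taken. At that moment the scale is *activated*. If it is higher than all previously activated scales, a new *phase* begins and the previous phase ends. During the phase, apply Proposition 7 to the further node supply of this scale, with
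$$\pi_\omega\propto e^{Y_\omega/D},$$
where $Y$ is the total leaf load produced by Proposition 7 in earlier phases. Reject all other node supply.

*Welfare.* If no scale is activated, all node supply is accepted. Otherwise let $i$ be the highest activated scale. At every scale $i'\ge i$, we accept at least as many node units as any feasible allocation. Lower scales contribute at most $2D\mu_{i-1}\le\mu_i$ of node value to $\mathrm{OPT}$, and we earn at least $\mu_i$. So we earn at least $\mathrm{OPT}/2$.

*Loads.* Each phase has $0\le\ell_\omega\le D$, and $e^t\le1+2t$ on $[0,1]$. So a phase multiplies $\sum_\omega e^{Y_\omega/D}$ by at most $1+26/D$. This sum starts at $2^D$, and there are at most $\kappa$ phases. Hence $Y_\omega\le D^2+26\kappa=27\kappa$.

The first units add at most $3\kappa$ to each leaf, and each helper has load at most $D+2$. Dividing all decisions by $30\kappa$ gives a feasible algorithm with ratio $60\kappa$. ∎

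**Proposition 9.** *Let $u_1,\dots,u_D$ be the prefixes of a uniformly random leaf, and let $b(u)$ be the bundle of node $u$ at a fixed scale. For every resource $c$ and every $s$,*
$$\mathbb E\Big[\sum_{t\ge s}b^c(u_t)\ \Big|\ u_s\Big]\le6 .$$

*Proof.* The expectation is at most 2 for a leaf and at most 1 for the cap. Consider a filter $(\xi,Q)$, and put $m=m(Q)$.

If $u_{s+k}$ has the same stem as $u_s$, it uses the filter with probability at most $\min\{1,m2^{-k}\}\le\sqrt m\,2^{-k/2}$. These nodes contribute at most $\sum_{k\ge0}2^{-k/2}<3.42$. By the same argument, conditioned on the next stem, the nodes with that stem contribute at most $\sum_{k\ge1}2^{-k/2}<2.42$.

The last symbol of each later stem is uniform and independent of $u_s$ and of the earlier symbols. So its label is uniform over $2^r$ values. Each pair of $Q$ refers to one stem length, and thus matches a later stem with probability at most $2^{-r}$. A matching pair accounts for at most $r$ nodes. Later stems therefore contribute at most $r^22^{-r}<0.1$. ∎

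**Theorem 4.** *For every sufficiently large $C$, there is a finite catalogue with $\log(U/L)=O(\log^3C)$ on which, for every $\epsilon>0$, every separable mechanism has ratio $\Omega(\alpha^\star\log C)$ on $\epsilon$-small instances.*

*Proof.* Use the catalogue above with $r=\lfloor\sqrt{(\log_2C)/3}\rfloor$, leaving extra resources idle. Take $N\ge\max\{1/\epsilon,\kappa\}$. For each leaf $\omega$ and $0\le i\le\kappa$, let
$$\tau_\omega(i)=\sup\{y\in[0,1]:\phi_\omega(y)\le\mu_i\},$$
with $\sup\emptyset=0$. Draw a scale $i$ and a leaf $\omega$ independently and uniformly. The width $\tau_\omega(i)-\tau_\omega(i-1)$ is nonnegative and has mean at most $1/\kappa$. So it exceeds $3/\kappa$ with probability at most $1/3$.

The instance uses only products of scale $i$. It floods every leaf product in a fixed order, then the prefixes $u_1,\dots,u_D$ of $\omega$, and then the premium product. Thus $\mathrm{OPT}\ge\mu_iD/12$.

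*Welfare before the premium flood.* The leaf floods yield at most $2^D\mu_{i-1}=\mu_i/\kappa$, and they bring the load of $\omega$ to at least $\tau_\omega(i-1)$. Every node sale adds $1/N$ to that load and starts at a load of at most $\tau_\omega(i)$. If the width is at most $3/\kappa$, the total welfare so far is therefore at most $5\mu_i/\kappa$.

*Exclusion of the premium tenants.* Consider only the leaves and the helpers of scale $i$. Call the market *closed* if their prices sum to more than $\mu_iD/12$, or if one of them has residual capacity below $1/N$. A closed market stays closed and serves no premium tenant.

Let $\bar p(t)$ be the price vector after the last of the first $t$ node floods that left the market open. Put $\bar p(t)=0$ if there is no such flood. For fixed $i$, this vector is determined by $u_t$, is non-decreasing in $t$, and has total at most $\mu_iD/12$. By Proposition 9,
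$$\mathbb E\sum_{t}\bar p(t)\cdot b(u_t)=\mathbb E\sum_s\big(\bar p(s)-\bar p(s-1)\big)\cdot\sum_{t\ge s}b(u_t)\le\frac{\mu_iD}{2}.$$

If the market is open after all node floods, then no request has failed. In that case a tenant declined in every node flood, so each term $\bar p(t)\cdot b(u_t)$ exceeds $\mu_i$. Hence the market stays open with probability at most $1/2$.

Some pair $(i,\omega)$ therefore has both width at most $3/\kappa$ and a closed market. On that instance the ratio is at least $\kappa D/60$. By Proposition 8 this is at least $\alpha^\star D/3600$, and $D=\Theta(\log C)$. Finally, $U/L\le D\mu_\kappa$, whose logarithm is $O(D^3)$. ∎

## 5 Exact Results for the DPoS Market

We now specialize to the model of [1] with $C\ge2$ identical resources of unit cost $q$, where $0\le q<\underline p$. A tenant may use any nonempty set of resources, and $\underline p\le v_n/d_n^c\le\overline p$ on each resource that it uses.

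Theorem 2 of [1] states that DPoS attains the optimal ratio, with value $1+\ln\frac{C(\overline p-q)}{\underline p-q}$. Its analysis assumes that every tenant accepts the initial price $\underline p$. This fails for bundles. A tenant who wants $\epsilon$ of each of two resources and has value $\underline p\epsilon$ is quoted $2\underline p\epsilon$, and declines. If $2q<\underline p$, this one-tenant instance has a positive optimum while DPoS earns nothing.

**Theorem 5.** *In this market, suppose that $\overline p\ge2\underline p$. If $Cq<\underline p$, then*
$$\alpha^\star=1+\ln\frac{C(\overline p-q)}{\underline p-Cq},$$
*and sales-only mechanisms approach this ratio as $\epsilon\to0$. If $Cq\ge\underline p$, no online algorithm has a finite ratio.*

*Proof. Lower bound.* Take $g\in[\underline p/C,\overline p]$ with $g>q$, and let $k=\lceil\underline p/g\rceil$. Then $k\le C$ and $\underline p\le kg\le\overline p$. Batch $g$ has $C$ tenants of value $g$, one for each starting resource. Each wants $1/k$ of $k$ cyclically consecutive resources. The batch exactly fills all resources and yields net value $e=g-q$ per unit of total load.

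Present batches with $e_0<\dots<e_m$, and let $A_l$ be the welfare that an $\alpha$-competitive algorithm takes from batch $l$. Then $\sum_lA_l/e_l\le C$ and $A_0+\dots+A_l\ge Ce_l/\alpha$. Summation by parts gives
$$\alpha\ge1+\sum_{l<m}(1-e_l/e_{l+1}).$$
Refining the sequence yields $\alpha\ge1+\ln(e_m/e_0)$.

Take $e_m=\overline p-q$. If $Cq<\underline p$, take $e_0=\underline p/C-q$. Otherwise let $e_0\to0$. The proof of Proposition 1 does not use the density bounds, so both conclusions extend to randomized integral algorithms.

*Upper bound.* Let $L=\underline p-Cq>0$, $U=\overline p-q$, and $\alpha=1+\ln(CU/L)$. Since $U\ge2L$, we have $\alpha>2$. Every tenant satisfies $w\ge L\|d\|_\infty$, and $w\le Ud^c$ whenever $d^c>0$.

Define $p_c(y)=(L/C)e^{\alpha y_c-1}$, and serve tenants continuously in two stages. In the first stage, accept everything until some load reaches $1/\alpha$. In the second stage, serve a tenant while $w>p(y)\cdot d$. Since $p_c=U$ at load 1, the capacities hold. If the first stage never ends, the algorithm is optimal.

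Otherwise, split tenants so that each piece is either rejected or served within one stage. Let $W_1,W_2$ be the welfare of the two stages, and note that $W_1\ge L/\alpha$. Let $y^0,p^0$ be the loads and prices at the switch, and let $p$ be the final prices. Let $B\le W_2$ be the integral of $p(y)\cdot dy$ over the second stage, so that $\sum_cp_c=\sum_cp_c^0+\alpha B$. Weak duality gives
$$\mathrm{OPT}\le\sum_cp_c+\sum_n(w_n-p\cdot d_n)_+ .$$

In the last sum, rejected pieces contribute 0, and second-stage pieces contribute at most $W_2-B$. First-stage pieces satisfy $w\ge L\|d\|_\infty\ge p^0\cdot d$, so they contribute at most $W_1-p^0\cdot y^0$. Therefore
$$\mathrm{OPT}\le\sum_cp_c^0(1-y_c^0)+W_1+\alpha W_2 .$$
Because $\alpha>2$, the function $e^{\alpha y-1}(1-y)$ increases on $[0,1/\alpha]$. The remaining sum is thus at most $L(1-1/\alpha)\le(\alpha-1)W_1$, which gives $\mathrm{OPT}\le\alpha(W_1+W_2)$. Theorem 1 then provides the sales-only mechanisms. ∎

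## 6 Related Works

The closest results prove that utilization-based prices are optimal in specific models. Zhou et al. [2] treat the online knapsack problem, and Tan et al. [3] add supply costs. Huang and Kim [4] treat combinatorial valuations with convex production costs, allowing an additive constant. Tan et al. [5] add capacity limits. These last two models allow richer valuations and costs than ours, but they do not give the optimal ratio for a restricted catalogue. Theorem 1 applies to every catalogue without computing $\alpha^\star$. Theorem 4 shows that utilization-based prices cannot be optimal in that generality.

For several resources, exponential prices give logarithmic guarantees [6]–[8], and order-optimal bounds are known for the multidimensional knapsack problem [9]. These bounds depend on parameters such as $C$ and $U/L$, and they can be far above $\alpha^\star(\mathcal T)$.

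Among general reductions, Awerbuch, Azar and Meyerson [10] convert online algorithms into truthful profit-maximizing mechanisms. They price each request after seeing it and lose a logarithmic term in the value range. Banihashem et al. [11] implement prophet inequalities by buyer-specific bundle prices, given known distributions. Emek et al. [12] obtain vanishing regret against a collection of pricing policies by chasing simulated policies. In the Bayesian setting, Huang [13] shows that supply-based prices lose a constant factor even with large supply. We know of no earlier reduction that asymptotically preserves an adversarial ratio using per-resource prices and sales data alone.

Several of our tools are standard. Steering consumption toward a target by exponential weights comes from approachability and online learning [14]–[16]. Our addition is the simulated market of proxies and phantoms that supplies the target. Proposition 8 uses Hedge [15] across scales. The increasing-value sequences in Proposition 5 and Theorem 5 follow one-way trading [17] and [2]. The nested floods of Theorem 4 adapt the halving argument for online covering [8], and its labels are the usual polynomial hash.

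## 7 Concluding Remarks

For small single-bundle demands, linear costs and bounded net densities, an operator who sees only its sales can approach the optimal competitive ratio of any known catalogue. The loss in the DPoS design comes from tying each price to its own resource's utilization, and the worst-case loss is a factor $\Theta(\log C)$.

Three questions remain open. For sticky mechanisms, Theorems 2 and 3 leave a gap of $\log\log C$. PP may be slow when the catalogue is large and given implicitly. Finally, our proof does not cover tenants who choose among several bundles, because a purchase then hides the alternatives that were passed over.
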